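# Minimax-Optimal Regret Bounds for Gaussian Randomized Algorithms in Sleeping Semi-Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stochastic semi-bandits with sleeping arms. An agent plays at most $m$ of $N$ arms in each of $T$ rounds, and an adversary decides which subsets may be played. Huang, Hu and Pan recently showed that a variant of Thompson sampling with one shared Gaussian seed (CL-SG) has regret $O(\ln T\sqrt{mNT})$, and they asked for minimax-optimal bounds. UCB algorithms achieve $O(\sqrt{mNT\ln T})$, while the known minimax lower bound is $\Omega(\sqrt{mNT})$.

This paper determines the minimax regret up to universal constants. Suppose that at most $S$ arms are awake per round, where $2m\le S\le N$. Apart from the trivial cap $mT$, the minimax regret is $\Theta(\sqrt{mNT})$ against an oblivious adversary and $\Theta(\sqrt{mNT\ln(eS/m)})$ against an adaptive one. Each rate is attained by changing only the variance of CL-SG, with one oracle call per round and no knowledge of $T$. The adaptive lower bound holds for every algorithm. We also find the exact worst-case orders of the two algorithms of Huang, Hu and Pan.

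## I. Introduction

We study *sleeping semi-bandits*. In each round, an agent is shown a family of feasible subsets of $N$ base arms, each of size at most $m$. It plays one subset and observes a random reward from every arm in it. The reward distributions are fixed and unknown, but the family is chosen by an adversary. Regret is measured against the best subset offered in each round.

Routing is a typical application, with links as arms and working paths as feasible subsets. Some links fail for external reasons, such as weather. Others fail because of the agent's own decisions, as when a heavily used relay drains its battery. The first kind of availability is *oblivious* and the second is *adaptive*. We show that they have different minimax regrets.

Our starting point is the work of Huang, Hu and Pan [1]. They analyze combinatorial Thompson sampling with Gaussian priors (CTS-G) and introduce a variant with a single Gaussian seed (CL-SG). Their upper bounds are $O(m\ln T\sqrt{NT})$ and $O(\ln T\sqrt{mNT})$, respectively.

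**Remaining gaps for sleeping semi-bandits.**

1. **The minimax rate is unknown.** The bound for CL-SG exceeds the lower bound $\Omega(\sqrt{mNT})$ by a factor $\ln T$. The bounds for upper confidence bound (UCB) algorithms exceed it by $\sqrt{\ln T}$.
2. **The cost of adaptive availability is unknown.** The standard lower bound uses a fixed feasible set, so it cannot show that sleeping makes learning harder.
3. **The bounds for CTS-G and CL-SG do not match.** For each algorithm, the upper and lower bounds in [1] differ by $\sqrt{\ln T}$.

**Our contributions.** We close all three gaps. Let $S\le N$ bound the number of arms awake in one round.

- **A minimax-optimal Gaussian algorithm.** We propose *Combinatorial Learning with a Tapered Gaussian seed* (CL-TG). With a constant exploration rate, its regret against an oblivious adversary is at most $80\sqrt{mNT}$. With a larger rate, its regret against an adaptive adversary is at most $111\sqrt{mNT\ln(eS/m)}$.
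- **A stronger lower bound for all algorithms.** An adaptive adversary can force regret $\Omega(\min\{mT,\sqrt{mNT\ln(eS/m)}\})$. The logarithm comes from a simple rule: an arm falls asleep permanently after a fixed number of plays.
- **Exact orders for the existing algorithms.** For long enough horizons, the worst-case regret of CL-SG is $\Theta(\sqrt{mNT\ln T})$, and that of CTS-G is $\Theta(m\sqrt{NT\ln T\,\ln(eN/m)})$.

## II. The Sleeping Semi-Bandit Problem

The base arms are $[N]=\{1,\dots,N\}$. The reward vectors $(X_{a,t})_{a\in[N]}\in[0,1]^N$ are i.i.d. over rounds, and arm $a$ has mean $r_a$. Rewards of different arms in the same round may be dependent.

In round $t$, the adversary reveals a nonempty *feasible set* $\Theta_t$. Its elements, the *super arms*, are subsets of $[N]$ of size at most $m$. The agent plays some $A_t\in\Theta_t$. The reward vector is then drawn, independently of everything so far, and the agent observes $X_{a,t}$ for $a\in A_t$. Let $A_t^*$ maximize $\sum_{a\in A}r_a$ over $\Theta_t$, with a fixed rule for ties. As in [1], the regret is

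$$\mathcal R(T):=\mathbf E\sum_{t=1}^T\Big(\sum_{a\in A_t^*}r_a-\sum_{a\in A_t}r_a\Big).$$

The benchmark thus uses the feasible sets that were actually offered. We always have $\mathcal R(T)\le mT$.

The *awake* arms in round $t$ are $V_t:=\bigcup_{A\in\Theta_t}A$. The agent knows an integer $S$ with $m\le S\le N$ such that $|V_t|\le S$ for all $t$. The choice $S=N$ is always valid and gives the model of [1]. We write

$$\ell:=\ln(eS/m)\ge1.$$

An adversary is **oblivious** if the sequence $(\Theta_t)$ is independent of the rewards and of the agent's random seeds. This includes arbitrary fixed sequences and exogenous random availability. An **adaptive** adversary may choose $\Theta_t$ using everything that happened before round $t$. Both may know the reward distribution and the algorithm.

## III. Related Works

**Semi-Bandits.** For a fixed feasible set, CombUCB has regret $O(\sqrt{mNT\ln T})$, and the minimax regret is $\Omega(\sqrt{mNT})$ [2]. Mirror descent attains $O(\sqrt{mNT})$ [3], but it competes with one fixed super arm.

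For $m=1$, MOSS [4] removes the logarithm from the UCB bound by truncating the confidence width, and [5] gives an anytime version. CMOSS [6] extends this idea to top-$m$ selection, with regret $O(\ln m\sqrt{mNT})$ for $m\le N/2$. Our variance is modeled on the MOSS width.

Among randomized methods, Gaussian Thompson sampling has worst-case regret $\Theta(\sqrt{NT\ln N})$ for $m=1$ [7], and MOTS [8] removes the logarithm by clipping the samples. Gopalan [9] obtains the minimax rate by Gaussian sampling in linear bandits with a fixed action set. One random multiplier shared by all arms appears in RandUCB [10] and in reinforcement learning [11], which inspired CL-SG.

**Sleeping Semi-Bandits.** Kleinberg, Niculescu-Mizil and Sharma [12] study the case $m=1$. They give gap-dependent bounds for stochastic rewards. Their bound for adversarial rewards avoids $\ln T$, but has order $N\sqrt{T\ln N}$. For general $m$, UCB algorithms achieve $O(\sqrt{mNT\ln T})$ under stochastic [13] and adversarial [14] availability. The closest work is [1], from which we take the model and the shared Gaussian seed.

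Nguyen and Mehta [15] give bounds that depend on the number of awake arms, for regret against a single arm. Jin [16] studies adaptive action sets in linear contextual bandits, up to logarithmic factors. Arms that expire after a budget of plays appear in mortal bandits [17].

To our knowledge, no earlier work obtains $O(\sqrt{mNT})$ regret under arbitrary oblivious availability, or shows that this rate is impossible under adaptive availability.

## IV. Gaussian Randomized Algorithms

We first present CL-TG and the minimax rates, and then return to CTS-G and CL-SG. Complete proofs are in Appendices B and C.

Let $n_{a,t}$ be the number of plays of arm $a$ before round $t$. Let $\hat r_{a,n}$ be the average of its first $n$ observed rewards, with $\hat r_{a,0}=0$. Write $x^+=\max\{x,0\}$ and $\ln^+x=(\ln x)^+$, and let $\Phi$ be the standard Gaussian distribution function. All three algorithms play

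$$A_t\in\arg\max_{A\in\Theta_t}\sum_{a\in A}\big(\hat r_{a,n_{a,t}}+\zeta_{a,t}\sigma_{a,t}\big).\tag{1}$$

The scales $\sigma_{a,t}\ge0$ are determined by the past and by $\Theta_t$. The seeds $\zeta_{a,t}$ are fresh standard Gaussians, either shared by all arms or independent across arms.

### A. Combinatorial Learning with a Tapered Gaussian Seed (CL-TG)

Let $v_{a,t}:=\sum_{s\le t}\mathbf 1[a\in V_s]$ count the rounds in which arm $a$ has been awake. For an exploration rate $\gamma$, define

$$h_{a,t}:=m\max\Big\{\frac tN,\frac{v_{a,t}}S\Big\},\qquad b_h(n):=\sqrt{\frac{\gamma}{n+1}\ln^+\frac{h}{n+1}}.\tag{2}$$

The number $h_{a,t}$ acts as the arm's share of the plays so far. It equals $mt/N$ when $S=N$. The noise on an arm decreases to zero as the arm uses up its share.

> **Algorithm 1: CL-TG**
>
> **Require:** $N$, $m$, $S$, exploration rate $\gamma\ge4$.
>
> For $t=1,2,\dots$:
> 1. Observe $\Theta_t$ and compute $h_{a,t}$ for $a\in V_t$.
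> 2. Draw one seed $w_t\sim\mathcal N(0,1)$.
> 3. Play $A_t$ according to (1), with $\zeta_{a,t}=w_t$ and $\sigma_{a,t}=b_{h_{a,t}}(n_{a,t})$.
> 4. Update the counts and empirical means of the arms in $A_t$.

**Theorem IV.1.** *Let $1\le m\le S\le N$ and $T\ge1$.*

*(1) For every $\gamma\ge4$, the regret of CL-TG satisfies*

$$\mathcal R(T)\le\begin{cases}40\sqrt{\gamma mNT}&\text{against an oblivious adversary},\\[2pt] 43\,(S/m)^{1/\gamma}\sqrt{\gamma mNT}&\text{against an adaptive adversary}.\end{cases}$$

*In particular, $\gamma=4$ gives $80\sqrt{mNT}$ in the first case, and $\gamma=4\ell$ gives at most $111\sqrt{mNT\ell}$ in the second.*

*(2) Let $S\ge2m$. For every algorithm, even one that knows $T$, there are instances with independent Bernoulli rewards such that*

$$\mathcal R(T)\ge\begin{cases}\frac1{40}\min\{mT,\sqrt{mNT}\}&\text{with an oblivious adversary},\\[2pt] \frac1{360}\min\{mT,\sqrt{mNT\ell}\}&\text{with an adaptive adversary}.\end{cases}$$

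*Discussion.* Together with $\mathcal R(T)\le mT$, the theorem gives both minimax rates for all $T$ and all $2m\le S\le N$. The oblivious lower bound is a routine consequence of [18], included for completeness. The other three bounds are our contribution.

Under oblivious availability, we gain a factor $\ln T$ over the bound for CL-SG in [1] and a factor $\sqrt{\ln T}$ over the UCB bounds. Under adaptive availability, the $\ln T$ in the UCB bound becomes $\ell$. This quantity does not grow with $T$, and $\ell\le1+\ln T$ throughout the nontrivial range $T\ge N/m$. The cost of adaptivity depends on how many arms are awake together, and it is a constant factor when $S=O(m)$.

*Upper bound proof sketch.* We split the regret into an optimism term, a noise term and a deviation term. The deviation term is at most $\sqrt{2mNT}$ for any algorithm.

The noise term is a sum of products of seeds and scales. Bounding every seed by the largest one, as in [1], costs $\sqrt{\ln T}$. Hölder's inequality with exponents $3$ and $3/2$ avoids this cost.

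The optimism term is controlled by the shortfall $D_a(h)=\sup_n(r_a-\hat r_{a,n}-b_h(n))^+$. We show that

$$\Pr(D_a(h)>x)\le\big(\gamma/(hx^2)\big)^{\gamma/2}.$$

An oblivious adversary fixes $A_t^*$ in advance, so only the mean shortfall matters. An adaptive adversary can select arms with large shortfalls. However, keeping such an arm awake increases $h_{a,t}$, which reduces its shortfall. Summing over the awake count of each arm limits the adversary's gain to a factor of order $(S/m)^{1/\gamma}$.

*Lower bound proof sketch.* Take $m=1$ and $S=N=K$. Each arm is independently good with probability $1/20$, and a good arm is better by $\Delta$. Every arm falls asleep after $L\approx4T/K$ plays. Good arms can then supply at most $T/4$ plays in expectation. The regret is therefore $\Omega(\Delta T)$ unless the agent is likely to exhaust *every* good arm.

With at most $L$ observations, the posterior odds that a typical arm is good remain at least $e^{-O(1+L\Delta^2)}$. If $L\Delta^2$ is a small multiple of $\ln K$, some good arm survives with constant probability. This gives regret $\Omega(\sqrt{KT\ln K})$. Independent copies give the general case.

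### B. Exact Worst-Case Regret of CTS-G and CL-SG

Both algorithms of [1] follow (1) with $\sigma_{a,t}=\sqrt{\beta_t/(n_{a,t}+1)}$. CL-SG uses a shared seed and $\beta_t=\gamma\ln t$. CTS-G uses independent seeds and $\beta_t=\gamma m\ln t$.

**Theorem IV.2.** *Fix $\gamma>0$. The constants below depend only on $\gamma$.*

*(1) For $T\ge2$ and any adaptive adversary, the regret of CL-SG is $O(\sqrt{mNT\ln T})$, and the regret of CTS-G is $O\big(m\sqrt{NT\ln T\,\ln(eN/m)}\big)$.*

*(2) Let $N\ge2m$ and $T\ge\max\{8N,\gamma N\ln N\ln T\}$. For each algorithm, there is an instance with a fixed feasible set on which its regret has the order given in (1).*

*Discussion.* For CL-SG, the theorem removes a factor $\sqrt{\ln T}$ from the upper bound of [1]. It also extends the lower bound, proved there for $N=2m$, to all $N\ge2m$. For CTS-G, the true order lies between the two bounds of [1]. By Theorem IV.1, neither algorithm is minimax optimal for any fixed $\gamma$.

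*Upper bound proof sketch.* We reuse the same decomposition and Hölder's inequality. With independent seeds, the played arms may carry the $m$ largest of $N$ Gaussians, which costs $\sqrt{\ln(eN/m)}$.

*Lower bound proof sketch.* We follow the two-case argument of [7], also used in [1]. Either suboptimal arms are played often, or many of them keep a large variance. In the second case, one of them beats the optimal arm with constant probability in every late round.

## V. Conclusion

We determined the minimax regret of sleeping semi-bandits under oblivious and adaptive availability. The two rates differ by a factor $\sqrt{\ln(eS/m)}$, and a single Gaussian seed per round suffices to attain each of them.

Our results are theoretical, and we have not evaluated CL-TG experimentally. The two optimal rates use different values of $\gamma$. We leave open whether one algorithm can attain both without knowing the type of adversary.

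## References

[1] Z. Huang, B. Hu, and J. Pan, "Worst-case regret bounds for combinatorial Thompson sampling in sleeping semi-bandits," arXiv:2605.09277.

[2] B. Kveton, Z. Wen, A. Ashkan, and C. Szepesvári, "Tight regret bounds for stochastic combinatorial semi-bandits," *AISTATS*, 2015.

[3] J.-Y. Audibert, S. Bubeck, and G. Lugosi, "Regret in online combinatorial optimization," *Math. Oper. Res.*, 2014.

[4] J.-Y. Audibert and S. Bubeck, "Minimax policies for adversarial and stochastic bandits," *COLT*, 2009.

[5] R. Degenne and V. Perchet, "Anytime optimal algorithms in stochastic multi-armed bandits," *ICML*, 2016.

[6] Z. Ye, R. Wang, X. Liu, and S. Li, "Near-optimal regret for efficient stochastic combinatorial semi-bandits," arXiv:2508.06247.

[7] S. Agrawal and N. Goyal, "Near-optimal regret bounds for Thompson sampling," *J. ACM*, 2017.

[8] T. Jin, P. Xu, J. Shi, X. Xiao, and Q. Gu, "MOTS: Minimax optimal Thompson sampling," *ICML*, 2021.

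[9] A. Gopalan, "Efficient randomized sampling for linear bandits with optimal minimax regret," arXiv:2612.40460.

[10] S. Vaswani, A. Mehrabian, A. Durand, and B. Kveton, "Old dog learns new tricks: Randomized UCB for bandit problems," *AISTATS*, 2020.

[11] Z. Xiong, R. Shen, Q. Cui, M. Fazel, and S. S. Du, "Near-optimal randomized exploration for tabular Markov decision processes," *NeurIPS*, 2022.

[12] R. Kleinberg, A. Niculescu-Mizil, and Y. Sharma, "Regret bounds for sleeping experts and bandits," *Mach. Learn.*, 2010.

[13] F. Li, J. Liu, and B. Ji, "Combinatorial sleeping bandits with fairness constraints," *IEEE INFOCOM*, 2019.

[14] K. Abhishek, G. Ghalme, S. Gujar, and Y. Narahari, "Sleeping combinatorial bandits," arXiv preprint, 2021.

[15] Q. Nguyen and N. A. Mehta, "Near-optimal per-action regret bounds for sleeping bandits," *AISTATS*, 2024.

[16] T. Jin, "Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets," arXiv:2609.15170.

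[17] D. Chakrabarti, R. Kumar, F. Radlinski, and E. Upfal, "Mortal multi-armed bandits," *NeurIPS*, 2008.

[18] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire, "The nonstochastic multiarmed bandit problem," *SIAM J. Comput.*, 2002.

[19] T. Lattimore and C. Szepesvári, *Bandit Algorithms*. Cambridge University Press, 2020.

[20] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, 1963.

[21] D. Russo, "Worst-case regret bounds for exploration via randomized value functions," *NeurIPS*, 2019.

## Appendix A. Notations and Facts

**Notations.** We write $\mathbf E_t$ and $\Pr_t$ for conditioning on everything that precedes the seeds of round $t$, including $\Theta_t$. For a vector $x$, let $x(A)=\sum_{a\in A}x_a$.

**Fact 1 (optional skipping; cf. [19, Sec. 4.6]).** Fix an arm $a$. List its observed rewards up to round $T$ in order, and continue the list with fresh draws from its distribution. The resulting sequence is i.i.d., because each decision to play $a$ precedes the corresponding draw.

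This defines $\hat r_{a,n}$ for all $n$. Our upper bounds use no independence between the sequences of different arms.

**Fact 2 (Hoeffding's maximal inequality [20]).** If $Y_1,Y_2,\dots\in[0,1]$ are i.i.d. with mean $r$, then for $y>0$,

$$\Pr\Big(\max_{n\le k}\sum_{i\le n}(r-Y_i)\ge y\Big)\le e^{-2y^2/k}.$$

The same holds with $Y_i-r$ in place of $r-Y_i$.

**Fact 3.** We have $\Phi(-1)>0.1586$. For $\zeta\sim\mathcal N(0,1)$ and $u\ge0$,

$$\mathbf E\big[\zeta^3\mathbf 1[\zeta>u]\big]=\frac{(u^2+2)e^{-u^2/2}}{\sqrt{2\pi}},\qquad \Phi(-u)\ge\frac{e^{-u^2}}{2\sqrt2}.$$

The identity is integration by parts. The inequality follows by integrating $e^{-(u+y)^2/2}\ge e^{-u^2-y^2}$ over $y\ge0$.

## Appendix B. Proofs for Theorem IV.1

### A. Proof of Lemma 1

**Lemma 1.** *Consider any of the three algorithms of the form (1). Suppose that $\kappa,p>0$ satisfy, in every round,*

$$\Pr\nolimits_t\Big(\sum_{a\in A_t^*}\zeta_{a,t}\sigma_{a,t}\ge\kappa\sum_{a\in A_t^*}\sigma_{a,t}\Big)\ge p.\tag{3}$$

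*Then $\mathcal R(T)\le I_1+(1+1/p)I_2+I_3$, where*

$$\begin{aligned}
I_1&:=\mathbf E\sum_{t=1}^T\sum_{a\in A_t^*}\big(r_a-\hat r_{a,n_{a,t}}-\kappa\sigma_{a,t}\big)^+&&\text{(optimism)},\\
I_2&:=\mathbf E\sum_{t=1}^T\sum_{a\in A_t}\zeta_{a,t}^+\sigma_{a,t}&&\text{(noise)},\\
I_3&:=\mathbf E\sum_{t=1}^T\sum_{a\in A_t}\big(\hat r_{a,n_{a,t}}-r_a\big)&&\text{(deviation)}.
\end{aligned}$$

*Proof.* The use of Markov's inequality below follows [21] and [1]. Fix $t$ and drop it from the empirical means, seeds and scales. Put

$$F=\max_{A\in\Theta_t}\sum_{a\in A}(\hat r_a+\zeta_a\sigma_a),\qquad \mu=\mathbf E_tF,\qquad W=\sum_{a\in A_t}\zeta_a^+\sigma_a.$$

The seeds are centered, so $\mu\ge\hat r(A)$ for every $A\in\Theta_t$. In particular, $\mu\ge\hat r(A_t)$ for every value of the seeds. Since $F\le\hat r(A_t)+W$, we obtain

$$(F-\mu)^+\le W,\qquad \mu\le\mathbf E_t\hat r(A_t)+\mathbf E_tW.$$

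Let $\theta=\hat r(A_t^*)+\kappa\sigma(A_t^*)$. By (3), $\Pr_t(F\ge\theta)\ge p$. Hence

$$p(\theta-\mu)^+\le\mathbf E_t(F-\mu)^+\le\mathbf E_tW,$$

and so $\theta\le\mathbf E_t\hat r(A_t)+(1+1/p)\mathbf E_tW$. Also,

$$r(A_t^*)\le\theta+\sum_{a\in A_t^*}(r_a-\hat r_a-\kappa\sigma_a)^+.$$

Combine these two bounds, subtract $\mathbf E_tr(A_t)$, take expectations and sum over $t$. ∎

### B. Proof of Lemma 2

**Lemma 2.** *For any algorithm and any adversary, $I_3\le\sqrt{2mNT}$.*

*Proof.* Each pair $(a,n)$ occurs at most once as $(a,n_{a,t})$ with $a\in A_t$. Terms with $n=0$ are nonpositive. For $x>0$, Facts 1 and 2 therefore give

$$\begin{aligned}
I_3&\le mTx+\sum_{a\in[N]}\sum_{n\ge1}\mathbf E(\hat r_{a,n}-r_a-x)^+\\
&\le mTx+N\int_x^\infty\sum_{n\ge1}e^{-2ny^2}\,dy\\
&\le mTx+N\int_x^\infty\frac{dy}{2y^2}=mTx+\frac N{2x}.
\end{aligned}$$

Take $x=\sqrt{N/(2mT)}$. ∎

### C. Proof of Lemma 3

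**Lemma 3.** *For CL-TG and any adversary, $I_2\le5\sqrt{\gamma mNT}$.*

*Proof.* For any algorithm of the form (1), Hölder's inequality gives

$$I_2\le Z^{1/3}Q^{2/3},\qquad Z:=\mathbf E\sum_{t=1}^T\sum_{a\in A_t}(\zeta_{a,t}^+)^3,\qquad Q:=\mathbf E\sum_{t=1}^T\sum_{a\in A_t}\sigma_{a,t}^{3/2}.\tag{4}$$

With a shared seed, the inner sum in $Z$ is at most $m(w_t^+)^3$. Fact 3 with $u=0$ yields

$$Z\le\sqrt{2/\pi}\,mT\le0.8\,mT.\tag{5}$$

The function $u\mapsto u^{-1}\ln^+(h/u)$ is nonincreasing. Comparing with an integral and substituting $u=he^{-y}$, we get

$$\sum_{n\ge0}b_h(n)^{3/2}\le\int_0^h\Big(\frac\gamma u\ln\frac hu\Big)^{3/4}du=\gamma^{3/4}h^{1/4}\,4^{7/4}\,\Gamma(7/4)\le10.4\,\gamma^{3/4}h^{1/4}.$$

On every sample path, $h_{a,t}\le h_{a,T}$, and $b_h(n)$ is nondecreasing in $h$. Moreover, $\sum_av_{a,T}\le ST$, so $\sum_ah_{a,T}\le2mT$. Each count $n$ occurs at most once among the plays of an arm. Thus, by concavity,

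$$Q\le10.4\,\gamma^{3/4}\,\mathbf E\sum_ah_{a,T}^{1/4}\le10.4\,(\gamma N)^{3/4}(2mT)^{1/4}.$$

The claim follows from (4) and (5), since $0.8\cdot10.4^2\cdot\sqrt2<5^3$. ∎

### D. Proof of Lemma 4

Define

$$D_a(h):=\sup_{n\ge0}\big(r_a-\hat r_{a,n}-b_h(n)\big)^+,$$

which is nonincreasing in $h$. The next proof uses the peeling argument for MOSS ([4], [19, Ch. 9]), with the dependence on $\gamma$ made explicit.

**Lemma 4.** *For $\gamma\ge4$ and deterministic $h,x>0$,*

$$\Pr(D_a(h)>x)\le\Big(\frac{\gamma}{hx^2}\Big)^{\gamma/2},\qquad \mathbf E(D_a(h)-x)^+\le\frac x3\Big(\frac{\gamma}{hx^2}\Big)^{\gamma/2}.$$

*In particular, $\mathbf ED_a(h)\le\frac43\sqrt{\gamma/h}$.*

*Proof.* Call $n$ a violation if $r_a-\hat r_{a,n}>x+b_h(n)$. Fix $u\in\{2,4,8,\dots\}$. A violation with $u/2\le n<u$ implies

$$n(r_a-\hat r_{a,n})>\frac u2\Big(x+\sqrt{\frac\gamma u\ln^+\frac hu}\Big).$$

By Fact 2, the probability that this range contains a violation is at most

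$$\exp\Big(-\frac{ux^2}2-\frac\gamma2\ln^+\frac hu\Big)\le(u/h)^{\gamma/2}e^{-ux^2/2}.$$

A violation at $n=0$ implies $x+b_h(0)<1$, and hence $x^2+\gamma\ln^+h<1$. Its indicator is therefore at most $\sqrt e\,h^{-\gamma/2}e^{-x^2/2}$.

Put $y_j=2^{j+1}x^2/\gamma$. A union bound gives

$$\begin{aligned}
\Pr(D_a(h)>x)&\le\sqrt e\sum_{j\ge0}(2^j/h)^{\gamma/2}e^{-2^jx^2/2}\\
&=\sqrt e\,\Big(\frac\gamma{2hx^2}\Big)^{\gamma/2}\sum_{j\ge0}\big(y_j^2e^{-y_j}\big)^{\gamma/4}.
\end{aligned}$$

As a function of real $j$, the quantity $y_j^2e^{-y_j}$ is unimodal. Its sum over the integers is at most its maximum plus its integral, namely $4e^{-2}+1/\ln2<2$. Since $\gamma/4\ge1$, the last sum in the display is at most $2^{\gamma/4}$. Also $\sqrt e\le2^{\gamma/4}$. This proves the tail bound.

Integrating the tail bound from $x$ to infinity gives the second bound, because $\gamma-1\ge3$. For the last claim, use $D_a(h)\le x+(D_a(h)-x)^+$ with $x=\sqrt{\gamma/h}$. ∎

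### E. Proof of Lemma 5

**Lemma 5.** *For CL-TG with $\gamma\ge4$ and $\kappa=1$,*

$$I_1\le\begin{cases}\frac83\sqrt{\gamma mNT}&\text{against an oblivious adversary},\\[2pt] 5.7\,(S/m)^{1/\gamma}\sqrt{\gamma mNT}&\text{against an adaptive adversary}.\end{cases}$$

*Proof.* In both cases, $I_1\le\mathbf E\sum_t\sum_{a\in A_t^*}D_a(h_{a,t})$.

**Case 1: oblivious adversary.** Condition on the sequence $(\Theta_t)$. This fixes every $A_t^*$ and leaves the law of the rewards and seeds unchanged. Since $h_{a,t}\ge mt/N$, Lemma 4 gives

$$I_1\le\sum_{t=1}^T\frac{4m}3\sqrt{\frac{\gamma N}{mt}}\le\frac83\sqrt{\gamma mNT}.$$

**Case 2: adaptive adversary.** For $\tau\in\{1,2,4,\dots\}$ with $\tau\le T$, let $\mathcal T_\tau=\{t\le T:\tau\le t<2\tau\}$. Define the deterministic quantities

$$v_0=\frac{S\tau}N,\qquad g(v)=\frac{m\tau}N\max\Big\{1,\frac v{v_0}\Big\},\qquad x=\Big(\frac Sm\Big)^{1/\gamma}\sqrt{\frac{\gamma N}{m\tau}}.$$

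For $t\in\mathcal T_\tau$, (2) gives $h_{a,t}\ge g(v_{a,t})$. We have $A_t^*\subseteq V_t$, and $v_{a,t}$ takes distinct positive integer values on the rounds in which $a$ is awake. Hence, on every sample path,

$$\sum_{t\in\mathcal T_\tau}\sum_{a\in A_t^*}D_a(h_{a,t})\le m\tau x+\sum_{a\in[N]}\sum_{v\ge1}\big(D_a(g(v))-x\big)^+.\tag{6}$$

On the right side, the arms and the arguments $g(v)$ are deterministic. Lemma 4 therefore applies, and it gives

$$\mathbf E\big(D_a(g(v))-x\big)^+\le\frac x3\cdot\frac mS\min\{1,v_0/v\}^{\gamma/2}.$$

Since $\gamma/2\ge2$,

$$\sum_{v\ge1}\min\{1,v_0/v\}^{\gamma/2}\le\int_0^\infty\min\{1,v_0/v\}^2\,dv=2v_0.$$

The expectation of (6) is thus at most

$$m\tau x+\frac{2Nmv_0x}{3S}=\frac53m\tau x=\frac53(S/m)^{1/\gamma}\sqrt{\gamma mN\tau}.$$

Finally, $\sum_\tau\sqrt\tau\le(2+\sqrt2)\sqrt T$ and $\frac53(2+\sqrt2)<5.7$. ∎

### F. Proof of the Upper Bound of CL-TG

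The event in (3) with $\kappa=1$ holds whenever $w_t\ge1$. We may therefore take $p=\Phi(-1)$, so that $1+1/p\le7.31$. By Lemmas 2 and 3 and $\gamma\ge4$,

$$(1+1/p)I_2+I_3\le(36.55+0.71)\sqrt{\gamma mNT}.$$

Lemmas 1 and 5 now give the constants $40$ and $43$. For $\gamma=4\ell$, we have $(S/m)^{1/\gamma}\le e^{1/4}$ and $86e^{1/4}<111$. This proves Theorem IV.1(1). ∎

### G. Proof of Lemma 6

A *$(K,H)$-game* is a problem with $K$ arms, $H$ rounds and one arm played per round. It specifies a prior on the means and an availability rule that depends only on the past plays. Given the means, all rewards are independent Bernoulli variables.

We generate the rewards in advance, writing $Y_{a,i}$ for the reward of the $i$-th play of arm $a$. The *Bayes regret* is the regret averaged over the prior. To bound it from below, we may condition on the algorithm's internal randomness and treat the algorithm as deterministic.

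The following bound is due to Auer et al. [18].

**Lemma 6.** *For $K\ge2$ and $H\ge1$, there is a $(K,H)$-game with all arms always awake in which every algorithm has Bayes regret at least $\frac1{20}\min\{H,\sqrt{KH}\}$.*

*Proof.* Let $\Delta=\frac14\min\{1,\sqrt{K/H}\}$. One uniformly random arm has mean $\frac12+\Delta$, and the others have mean $\frac12$. Let $P^a$ be the law of the observations when $a$ is the better arm, and let $P^0$ be the law when all means are $\frac12$. Let $n_a$ be the total number of plays of $a$. By the chain rule,

$$\mathrm{KL}(P^0\|P^a)=-\tfrac12\ln(1-4\Delta^2)\,\mathbf E^0n_a\le\tfrac83\Delta^2\,\mathbf E^0n_a.$$

Pinsker's inequality gives $\mathbf E^an_a\le\mathbf E^0n_a+H\Delta\sqrt{\frac43\mathbf E^0n_a}$. Averaging over $a$ and using concavity,

$$\frac1K\sum_a\mathbf E^an_a\le\frac HK+H\Delta\sqrt{\frac{4H}{3K}}\le H\Big(\frac12+\frac1{2\sqrt3}\Big)\le\frac{4H}5.$$

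The Bayes regret is therefore at least $\Delta H/5$. ∎

### H. Proof of Lemma 7

**Lemma 7.** *For $K\ge2$ and $H\ge1$, there is a $(K,H)$-game in which every algorithm has Bayes regret at least $\frac1{90}\min\{H,\sqrt{KH\ln K}\}$.*

*Proof.* If $H<K$, Lemma 6 gives $H/20$. If $\ln K<6$, Lemma 6 also suffices, because $20\sqrt6<90$. Assume from now on that $H\ge K$ and $\ln K\ge6$. Set

$$L=\Big\lceil\frac{4H}K\Big\rceil\le\frac{5H}K,\qquad \Delta=\min\Big\{\frac14,\ \frac18\sqrt{\frac{\ln K}L}\Big\}.$$

Each arm is independently *good* with probability $1/20$. Good arms have mean $\frac12+\Delta$, and the others have mean $\frac12$. An arm is awake as long as it has been played fewer than $L$ times.

Let $n_a\le L$ be the total number of plays of $a$, and let $U=\{a:n_a<L\}$. At most $H/L\le K/4$ arms reach $L$ plays. Thus the feasible set is never empty, $|U|\ge3K/4$, and the arms in $U$ are awake in all $H$ rounds. Let $\mathcal E$ be the event that $U$ contains no good arm.

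**Step 1: reduction to $\Pr(\mathcal E)$.** Outside $\mathcal E$, a good arm is available in every round. The expected number of plays of good arms is at most $L\cdot K/20\le H/4$. The Bayes regret is therefore at least

$$\Delta H\Big(1-\Pr(\mathcal E)-\frac14\Big).\tag{7}$$

**Step 2: the posterior.** Let $\mathcal H$ be the full record of plays and observed rewards, and put

$$\Lambda_a=\prod_{i=1}^{n_a}\big(1+2\Delta(2Y_{a,i}-1)\big).$$

The plays and the feasible sets are functions of the previously observed rewards. Given the set $G$ of good arms, each possible record therefore has probability $2^{-H}\prod_{a\in G}\Lambda_a$. Since the prior is a product, the types of the arms are independent given $\mathcal H$, and the odds that $a$ is good are $\Lambda_a/19$. The set $U$ is determined by $\mathcal H$, so

$$\Pr(\mathcal E\mid\mathcal H)=\prod_{a\in U}\frac1{1+\Lambda_a/19}\le\frac1{1+\frac1{19}\sum_{a\in U}\Lambda_a}.\tag{8}$$

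**Step 3: most likelihood ratios are not small.** Call arm $a$ *typical* if

$$\sum_{i\le n}(2Y_{a,i}-1)\ge-3\sqrt L\qquad\text{for all }n\le L.$$

This property does not depend on the algorithm. All means are at least $\frac12$, so Fact 2, applied given the types, shows that an arm is atypical with probability at most $e^{-9/2}$. By Markov's inequality, with probability at least $1-4e^{-9/2}>0.95$, at most $K/4$ arms are atypical. On that event, $U$ contains at least $K/2$ typical arms.

We have $\ln(1+z)\ge z-z^2$ for $|z|\le\frac12$. Hence every typical arm satisfies

$$\ln\Lambda_a\ge-6\Delta\sqrt L-4\Delta^2L\ge-\frac34\sqrt{\ln K}-\frac{\ln K}{16}\ge-0.37\ln K,$$

where the last step uses $\ln K\ge6$. On the same event, it follows that

$$\sum_{a\in U}\Lambda_a\ge\frac{K^{0.63}}2\ge\frac{e^{3.78}}2>19,$$

so (8) is at most $\frac12$. Taking expectations gives $\Pr(\mathcal E)\le0.55$.

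By (7), the Bayes regret is at least

$$\frac{\Delta H}5\ge\min\Big\{\frac H{20},\ \frac{\sqrt{KH\ln K}}{40\sqrt5}\Big\}.$$

Since $40\sqrt5<90$, the lemma follows. ∎

### I. Proof of the Minimax Lower Bound

Set

$$K=\Big\lfloor\frac Sm\Big\rfloor\ge2,\qquad J=\min\Big\{T,\Big\lfloor\frac N{mK}\Big\rfloor\Big\}\ge1,\qquad H=\Big\lfloor\frac TJ\Big\rfloor\ge\frac T{2J}.$$

Divide the first $JH$ rounds into $J$ epochs of length $H$. In each epoch, run $m$ independent copies of a $(K,H)$-game on fresh, disjoint sets of arms. A super arm consists of one awake arm from each current copy. In routing terms, this is a path of $m$ hops with $K$ parallel links per hop. In any remaining rounds, offer a single super arm. The construction uses $mJK\le N$ arms, and at most $mK\le S$ are awake at once.

Each feasible set is a product over the current copies, so the regret is the sum of the regrets in the $mJ$ copies. Fix one copy. Condition on the algorithm's internal randomness and on the means and reward tables of all other copies. These are independent of the fixed copy, and given them the agent acts as a deterministic algorithm for that copy. The lower bounds on the Bayes regret therefore add.

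If $J=T$, then $H=1$. Lemmas 6 and 7 give total Bayes regret at least $mT/20$ and $mT/90$, respectively, since $K\ln K>1$.

Otherwise, $J=\lfloor N/(mK)\rfloor$, so $mJK\ge N/2$. Then

$$mJH\ge\frac{mT}2,\qquad mJ\sqrt{KH}\ge\sqrt{\frac{m\cdot mJK\cdot T}2}\ge\frac{\sqrt{mNT}}2.$$

With the game of Lemma 6, the adversary is oblivious and the Bayes regret is at least $\frac1{40}\min\{mT,\sqrt{mNT}\}$.

With the game of Lemma 7, we also use $\ell\le1+\ln(K+1)\le4\ln K$. The Bayes regret is then at least $\frac1{360}\min\{mT,\sqrt{mNT\ell}\}$.

In each case, some vector of means has regret at least the Bayes regret. This proves Theorem IV.1(2). ∎

## Appendix C. Proofs for Theorem IV.2

### A. Proof of the Upper Bounds of CTS-G and CL-SG

If $N>mT$, then $\mathcal R(T)\le mT\le\sqrt{mNT}$. Assume therefore that $N\le mT$.

We apply Lemma 1 with $\kappa=2/\sqrt\gamma$ for CL-SG and $\kappa=2/\sqrt{\gamma m}$ for CTS-G. Condition (3) holds with $p=\Phi(-2/\sqrt\gamma)$. For CL-SG this is immediate. For CTS-G, the Cauchy–Schwarz inequality shows that the Gaussian sum in (3) has standard deviation at least $m^{-1/2}\sum_{a\in A_t^*}\sigma_{a,t}$.

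**Step 1: the optimism term.** For both algorithms, $\kappa\sigma_{a,t}=\sqrt{4\ln t/(n_{a,t}+1)}$. When $t\ge2$, this exceeds $1$ if $n_{a,t}=0$. For $1\le n<t$, Fact 2 gives

$$\Pr\Big(r_a-\hat r_{a,n}>\sqrt{\frac{4\ln t}{n+1}}\Big)\le t^{-4}.$$

Every summand of $I_1$ is at most $1$. Summing over all arms and all possible counts,

$$I_1\le m+N\sum_{t\ge2}t^{-3}\le2N\le2\sqrt{mNT}.$$

**Step 2: the noise term.** In (4), the bound $\sum_{k\le n}k^{-3/4}\le4n^{1/4}$ and concavity give

$$Q\le4\beta_T^{3/4}\,\mathbf E\sum_an_{a,T+1}^{1/4}\le4(\beta_TN)^{3/4}(mT)^{1/4}.$$

For CL-SG, (5) then yields $I_2\le4\sqrt{\gamma mNT\ln T}$.

For CTS-G, let $\lambda=\ln(eN/m)\ge1$ and $u=\sqrt{2\lambda}$. By Fact 3,

$$\begin{aligned}
\mathbf E\sum_{a\in A_t}(\zeta_{a,t}^+)^3&\le mu^3+N\,\mathbf E\big[\zeta^3\mathbf 1[\zeta>u]\big]\\
&=m(2\lambda)^{3/2}+\frac{m(2\lambda+2)}{e\sqrt{2\pi}}\le4m\lambda^{3/2}.
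\end{aligned}$$

Thus $Z\le4mT\lambda^{3/2}$, and (4) yields $I_2\le4m\sqrt{\gamma\lambda NT\ln T}$.

Combining both steps with Lemmas 1 and 2 proves Theorem IV.2(1). ∎

### B. Proof of the Lower Bounds of CTS-G and CL-SG

Let $K=\lfloor N/m\rfloor\ge2$, so that $mK\ge N/2$. Form $m$ disjoint groups of $K$ arms. In every round, the super arms are the sets with one arm from each group. Both algorithms then maximize the index in (1) separately in each group.

Each group has one good arm with constant reward $\Delta$, and its other arms have constant reward $0$. We set

$$s=\frac12\sqrt{\frac{\beta_TK}T},\qquad \Delta=\begin{cases}s&\text{for CL-SG},\\ s\sqrt{\ln K}&\text{for CTS-G}.\end{cases}$$

The assumption on $T$ ensures that $\Delta\le1$.

Fix a group, and let $B_t$ count the plays of its suboptimal arms before round $t$. We claim that if $T/2<t\le T$ and $B_t\le T/32$, then

$$\Pr\nolimits_t(\text{a suboptimal arm of the group is played in round }t)\ge\frac1{24}.\tag{9}$$

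Put $s_t=\sqrt{\beta_tK/T}$. Since $\ln t\ge\frac12\ln T$, we have $s_t\ge\sqrt2\,s$. The good arm has $n_{a,t}+1=t-B_t\ge15T/32$. As $K\ge2$, its scale is at most $\sqrt{16/15}\,s_t\le1.04\,s_t$.

At least $(K-1)/2\ge K/4$ suboptimal arms have been played at most $2B_t/(K-1)\le T/(8K)$ times. Since $T\ge8K$, they satisfy $n_{a,t}+1\le T/(4K)$, so their scales are at least $2s_t$.

For CL-SG, these scales exceed that of the good arm by at least $0.96\,s_t>\Delta$. A suboptimal arm is therefore played whenever the shared seed is at least $1$, which proves (9).

For CTS-G, the index of the good arm is at most $\Delta$ with probability $\frac12$. Independently, each of the suboptimal arms above has index greater than $\Delta$ with probability at least $\Phi(-\sqrt{\ln K})\ge1/(2\sqrt2K)$, by Fact 3. The probability in (9) is thus at least

$$\frac12\big(1-e^{-1/(8\sqrt2)}\big)>\frac1{24}.$$

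This proves the claim for both algorithms. We now distinguish two cases.

**Case 1: $\Pr(B_{T+1}>T/32)\ge\frac12$.** Then $\mathbf EB_{T+1}\ge T/64$.

**Case 2: $\Pr(B_{T+1}>T/32)<\frac12$.** Then $\Pr(B_t\le T/32)\ge\frac12$ for all $t\le T$. By (9),

$$\mathbf EB_{T+1}\ge\frac T2\cdot\frac12\cdot\frac1{24}=\frac T{96}.$$

Summing over the groups gives $\mathcal R(T)\ge m\Delta T/96$. Since $mK\ge N/2$ and $4\ln K\ge\ln(eN/m)$, this is $\Omega(\sqrt{mNT\ln T})$ for CL-SG and $\Omega\big(m\sqrt{NT\ln T\,\ln(eN/m)}\big)$ for CTS-G. This proves Theorem IV.2(2). ∎
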